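# A Sufficient Statistics Characterization of Bayesian Nonparametric Conjugate Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard conjugate models for completely random measures update their parameters by the same rules as their finite dimensional counterparts. Finn and Kulis proposed a general theorem to this effect for exponential families with normalizable Lévy densities. The posterior theorems of Broderick, Wilson and Jordan and of James admit infinitely many prior atoms, provided that each observation displays only finitely many. These results give sufficient conditions for conjugacy. They do not determine when it fails, or whether other models have equally simple updates.

We settle both questions. We compute the posterior for every Poisson prior and every likelihood acting independently on its atoms, with no finiteness assumption. This gives a necessary and sufficient condition for a parametric conjugate pair to lift to processes. We also prove a converse in which no parametric form is assumed. If the predictive mean of a statistic is affine in its observed sum at every sample size, then the model is a mixture of exponential families carrying Diaconis–Ylvisaker measures with common hyperparameters. As a consequence, we classify the homogeneous completely random measure models with unbiased, nondegenerate scores and a linear posterior mean.

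## 1 Introduction

The theory of conjugate priors begun by Raiffa and Schlaifer [1] has a constructive part and a converse part. The first attaches to an exponential family a class of priors that is updated by adding sufficient statistics. The resulting predictive mean is affine in the data [2, 3]. The second, due to Diaconis and Ylvisaker [3], shows under support conditions that no other prior for that family has an affine predictive mean.

Nonparametric models display the same pattern. If $W$ is Hjort's beta process [4] with concentration $\lambda$ and base measure $A_0$, and $Y_1,\dots,Y_n$ are Bernoulli processes drawn from it, then [5]
$$
\mathbb E[W\mid Y_1,\dots,Y_n]=\frac{\lambda A_0+\sum_i Y_i}{\lambda+n}. \tag{1}
$$
Finn and Kulis [6] took this agreement with the parametric rule as their starting point. Their main conjugacy theorem asserts that the parametric update transfers to the Lévy density for positive exponential families, for both discrete and continuous likelihoods. It assumes a normalizable Lévy density, an invertible sufficient statistic, piecewise continuous parameters and a contraction property of the parameter space. As explained in Section 4.1, its formula must also be amended to include fixed atoms.

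Broderick, Wilson and Jordan [7] and James [8] obtained posterior formulae for priors with infinitely many atoms, when each observation displays finitely many. A continuous likelihood displays every atom, so it lies outside their results for such priors. The Poisson form of Bayes's theorem given by McCullagh and Han [9] reaches further, to data whose intensity is $\sigma$-finite.

We strengthen the theorem of [6], and these results, in two directions.

(i) *The exact range of conjugacy.* Theorem 2 gives the posterior with no condition on the intensity of the data. Corollary 1 replaces all the hypotheses of [6] by one condition that is necessary and sufficient, and describes the posterior when that condition fails.

(ii) *A converse for arbitrary likelihoods.* Theorem 1 derives both the exponential family and its conjugate measure from affine updating. The likelihood need not be dominated, smooth or finite dimensional, and only first moments are assumed. To our knowledge this is new even for proper priors. Theorem 3 then lists the models obeying a formula of type (1). Those with a continuous likelihood necessarily have a negative prior sample size, $-1<\lambda<0$.

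## 2 Statistical Preliminaries

This section fixes the sampling model, introduces coordinates on the space of probability laws, and specifies what conditioning on the data means. All spaces are standard Borel. We write $\mu(f)=\int f\,d\mu$.

### 2.1 Completely random measures

Let $\Lambda$ be a $\sigma$-finite measure on $Z\times S$, and let $\Pi=\sum_j\delta_{(z_j,s_j)}$ be a Poisson process with intensity $\Lambda$. We call $z_j$ a location and $s_j$ a weight. For any measurable $\omega\ge0$, the sum $\sum_j\omega(s_j)\delta_{z_j}$ is a completely random measure [10]. In [6], $\omega$ is a sufficient statistic of the prior. We work with $\Pi$ itself, which covers every choice of $\omega$.

A likelihood is a probability kernel $s\mapsto P_s$ from $S$ to a space $\mathcal X$ of scores. One point $0\in\mathcal X$ means that an atom is not displayed. This point may have probability zero. Given $\Pi$, draw independent scores $x_{ij}\sim P_{s_j}$ for $1\le i\le n$, and put $\mathbf x_j=(x_{1j},\dots,x_{nj})$. Then $N=\sum_j\delta_{(z_j,s_j,\mathbf x_j)}$ is Poisson with intensity $\Lambda(dz,ds)P_s^{\otimes n}(d\mathbf x)$. The data are
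$$
\mathbf Y=o(N):=\sum_{j:\ \mathbf x_j\ne\mathbf 0}\delta_{(z_j,\mathbf x_j)},
$$
a counting measure on $\mathcal Y=Z\times(\mathcal X^n\setminus\{\mathbf 0\})$.

For nonnegative scores, the likelihood processes are $Y_i=\sum_jx_{ij}\delta_{z_j}$. When these are finite and the locations are distinct, $\mathbf Y$ and $(Y_1,\dots,Y_n)$ are measurable functions of each other. We use the restriction, superposition, mapping and marking theorems for Poisson processes as given in [11].

### 2.2 Exponential families

Fix a measurable statistic $t:\mathcal X\to\mathbb R^d$. A measure on $\mathcal X$ is *nondegenerate* if $t$ does not lie almost everywhere in an affine hyperplane. Let $\mathcal P$ be the Borel set of nondegenerate probability measures. Put $w(P)=P(t)$ whenever $P(|t|)<\infty$.

For a nondegenerate $\sigma$-finite measure $\mu$, define
$$
\kappa(\theta)=\log\mu(e^{\langle\theta,t\rangle}),\qquad \Theta=\{\kappa<\infty\},\qquad P_{\mu,\theta}=e^{\langle\theta,t\rangle-\kappa(\theta)}\mu\quad(\theta\in\Theta).
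$$
We need the following classical facts [12].

- The function $\kappa$ is convex. On the interior of $\Theta$ it is smooth, its Hessian is positive definite, and $\nabla\kappa(\theta)=w(P_{\mu,\theta})$.
- As $\theta$ approaches a point $\theta_*$ along a segment in $\Theta$, $\kappa(\theta)$ tends to $\kappa(\theta_*)\in(-\infty,\infty]$.
- If $\Theta=\mathbb R^d$, then $\nabla\kappa$ is a bijection onto the interior of the convex hull of the support of $\mu\circ t^{-1}$.

Call $\mu$ *almost regular* if $\Theta$ has nonempty interior and, for each coordinate direction, almost every line in that direction meets $\Theta$ in a relatively open set. A nonempty open $\Theta$ suffices, and for $d=1$ it is also necessary. When $\Theta$ has nonempty interior, convexity implies that almost every such line either misses $\Theta$ or meets its interior.

Our first lemma partitions $\mathcal P$ measurably into exponential families. Some of them consist of a single law.

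**Lemma 1.** *There are a standard Borel space $\mathcal H$ and a measurable family $(\mu_h)_{h\in\mathcal H}$ of nondegenerate $\sigma$-finite measures such that $(h,\theta)\mapsto P_{h,\theta}:=P_{\mu_h,\theta}$ is a Borel isomorphism from $\{(h,\theta):\theta\in\Theta_h\}$ onto $\mathcal P$.*

*Proof.* Let $\mathcal R$ be the set of $R\in\mathcal P$ with $R(e^{c|t|})<\infty$ for all $c$. Tilting, $R^\theta:=P_{R,\theta}$, is a Borel action of $\mathbb R^d$ on $\mathcal R$.

Let $C(R)$ be the interior of the convex hull of the support of $R\circ t^{-1}$. It is nonempty and constant along orbits. The condition $y\in C(R)$ is Borel in $R$, since it is equivalent to $\inf_{|v|=1}R(\langle v,t-y\rangle^+)>0$. Let $y(R)$ be the first point of $C(R)$ in a fixed enumeration of $\mathbb Q^d$, and set
$$
\mathcal H=\{R\in\mathcal R:w(R)=y(R)\}.
$$
By the third fact above, $(h,\theta)\mapsto h^\theta$ is a Borel bijection from $\mathcal H\times\mathbb R^d$ onto $\mathcal R$. Its inverse is Borel by the Lusin–Souslin theorem [13].

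Now put
$$
g=e^{-|t|^2},\qquad \widehat P=\frac{gP}{P(g)},\qquad \mu_h=g^{-1}h.
$$
For every $P\in\mathcal P$ we have $\widehat P\in\mathcal R$. Moreover, $\widehat P=h^\theta$ if and only if $\theta\in\Theta_h$ and $P=P_{h,\theta}$. ∎

We keep the notation $\mathcal R$, $g$ and $\widehat P$ for later use.

### 2.3 Conditional probabilities

When infinitely many atoms are displayed, the counts $\mathbf Y(B)$ may all be almost surely $0$ or $\infty$. Conditioning on counts alone could then conceivably discard information. We therefore condition on every measurable property of the data.

Regard $N$ as an element of the standard Borel space of counting measures that are finite on each cell of a fixed countable partition into sets of finite intensity. Let $\mathcal G$ consist of the events $\{N\in B\}$, where $B$ is Borel and membership in $B$ depends only on the image of a configuration under $o$. This $\sigma$-field contains the one generated by the counts of $\mathbf Y$.

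Write $y=(z,\mathbf x)$. On $\mathcal Y\times S$, factorize the intensity as
$$
\Lambda(dz,ds)P_s^{\otimes n}(d\mathbf x)=\pi(dy)J_y(ds), \tag{2}
$$
where $\pi$ is $\sigma$-finite, $J$ is a countable sum of finite kernels, and $M(y):=J_y(S)\in(0,\infty]$.

Such a factorization always exists. Multiply the left side by a strictly positive integrable function, disintegrate the resulting finite measure, and divide the conditional laws by that function. In a dominated model one can take $J_y$ to be the usual product of prior and likelihood, and $M(y)$ is its normalizing constant.

## 3 Sufficient statistics characterization of a Lévy measure

This section concerns a single atom. We first formulate affine updating and recall the known converse theorems. We then prove an integration by parts lemma on the space of laws and deduce the characterization.

### 3.1 Conjugacy and linearity

Let $\nu\neq0$ be a $\sigma$-finite measure on $S$, such as a Lévy measure or a proper prior. Define
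$$
m_n(d\mathbf x)=\int P_s^{\otimes n}(d\mathbf x)\,\nu(ds)\quad\text{on }\mathcal X^n\setminus\{\mathbf 0\}.
$$
If $m_1$ is $\sigma$-finite then so is each $m_n$, because $m_n\{x_i\in B\}=m_1(B)$ for $B\subset\mathcal X\setminus\{0\}$. There are then probability kernels $\nu_{\mathbf x}$ with $\nu(ds)P_s^{\otimes n}(d\mathbf x)=m_n(d\mathbf x)\nu_{\mathbf x}(ds)$ on $\{\mathbf x\ne\mathbf 0\}$. Put
$$
t_n(\mathbf x)=\sum_{i=1}^nt(x_i),\qquad \bar w_n(\mathbf x)=\int w(P_s)\,\nu_{\mathbf x}(ds).
$$
Thus $\bar w_n$ is the predictive mean of $t$ at a displayed atom. We ask when it is affine in $t_n$.

The converse theorems of Diaconis and Ylvisaker [3] and Chou [14] assume an exponential family likelihood and identify the prior. Related results assume a regression or location model [15, 16]. For feature models, the predictive characterizations in [17, 18] fix a Bernoulli likelihood. Here the likelihood is among the unknowns.

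### 3.2 Generalizing the argument of Diaconis and Ylvisaker

The argument of [3] turns linearity into a differential equation in the natural parameter. We have no such parameter at the outset, so we differentiate in the space of laws, in the direction of exponential tilting.

For bounded measurable $f$, put
$$
D[P(f)]=P(tf)-w(P)P(f).
$$
Extend $D$ by the chain rule to expressions $F(P)=\phi(P(f_1),\dots,P(f_k))$ with $\phi\in C^1(\mathbb R^k)$. A *monomial* is a product $\prod_{i=1}^kP(f_i)$ with $k\ge0$ and bounded $f_i$.

Passing from integration by parts to differentiable conditional densities is a familiar idea for measures on linear spaces [19]. The difficulty here is that $P$ may have no exponential moments, so its tilts need not exist. We tilt $\widehat P$ instead.

**Lemma 2.** *Let $Q$ be a finite measure on $\mathcal P$ with $\int P(|t|)\,Q(dP)<\infty$, and let $\beta\in L^1(Q;\mathbb R^d)$. Suppose that every monomial $F$ satisfies*
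$$
\int(DF+\beta F)\,dQ=0. \tag{3}
$$
*Then, in the coordinates of Lemma 1, $Q=\rho(dh)\,q_h(\theta)\,d\theta$ with $\rho$ finite. For $\rho$-almost every $h$, the function $q_h$ is a probability density in $W^{1,1}(\mathbb R^d)$ that vanishes off $\Theta_h$ and satisfies $\nabla q_h=\beta q_h$.*

*Proof. Step 1: smooth test functions.* We have $|D[P(f)]|\le2\|f\|_\infty P(|t|)$, which is $Q$-integrable. The vector $(P(f_1),\dots,P(f_k))$ stays in a compact box, on which polynomials are dense in $C^1$. Hence (3) holds for every $F=\phi(P(f_1),\dots,P(f_k))$ with $\phi\in C^1$.

*Step 2: integration along tilts.* Fix $v\in\mathbb R^d$ and a monomial $\Phi(R)=\prod_iR(f_i)$. Put $g_r=ge^{r\langle v,t\rangle}$. Both $g_r$ and $|t|g_r$ are bounded uniformly over $|r|\le1$. For $0\le r\le1$ define
$$
G_r(P)=\Phi(\widehat P^{\,rv})=\prod_i\frac{P(f_ig_r)}{P(g_r)}.
$$
When $D$ is applied to one of these ratios, the terms containing $w(P)$ cancel:
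$$
\Big\langle v,D\frac{P(fg_r)}{P(g_r)}\Big\rangle
=\frac{P(\langle v,t\rangle fg_r)}{P(g_r)}-\frac{P(fg_r)P(\langle v,t\rangle g_r)}{P(g_r)^2}
=\partial_r\frac{P(fg_r)}{P(g_r)}.
$$
Thus $\langle v,DG_r\rangle=\partial_rG_r$.

To control the denominators, choose a $C^1$ function $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $\chi_\varepsilon(P)=\chi(P(g)/\varepsilon)$. By Cauchy–Schwarz,
$$
P(g)^2\le P(g_r)P(g_{-r})\le e^{|v|^2/4}P(g_r).
$$
So on $\{P(g)\ge\varepsilon\}$ the denominators are bounded below and $\partial_rG_r$ is bounded, uniformly in $r$. Step 1 therefore applies to $\chi_\varepsilon G_r$. Integrating the resulting identity over $r$ gives
$$
\int\chi_\varepsilon(G_1-G_0)\,dQ=-\int_0^1\!\!\int G_r\,\langle v,\chi_\varepsilon\beta+D\chi_\varepsilon\rangle\,dQ\,dr,
$$
where
$$
D\chi_\varepsilon=\chi'\Big(\frac{P(g)}\varepsilon\Big)\frac{P(g)}\varepsilon\,\big(w(\widehat P)-w(P)\big).
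$$
Since $g$ is a decreasing function of $|t|$, the covariance of $g$ and $|t|$ under $P$ is nonpositive. Hence $\widehat P(|t|)\le P(|t|)$, and
$$
|D\chi_\varepsilon|\le4\|\chi'\|_\infty\,P(|t|)\,\mathbf 1\{P(g)\le2\varepsilon\}.
$$
As $P(g)>0$ for every $P$, dominated convergence lets us send $\varepsilon\downarrow0$ to obtain
$$
\int\big[\Phi(\widehat P^{\,v})-\Phi(\widehat P)\big]\,dQ=-\int_0^1\!\!\int\Phi(\widehat P^{\,rv})\langle v,\beta\rangle\,dQ\,dr. \tag{4}
$$
Each side of (4) is the integral of $\Phi$ against a finite signed measure on $\mathcal R$. Monomials form a multiplicative class generating the Borel $\sigma$-field. By the monotone class theorem, (4) holds for every bounded Borel $\Phi$.

*Step 3: disintegration.* Take $\Phi(h^\theta)=\mathbf 1_B(h)\varphi(\theta)$, with $B\subset\mathcal H$ Borel and $\varphi\in C_c^1(\mathbb R^d)$. In (4), replace $v$ by $\delta v$, divide by $\delta$, and let $\delta\downarrow0$. Since $v$ is arbitrary,
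$$
\int\mathbf 1_B(h)\,[\nabla\varphi(\theta)+\beta\varphi(\theta)]\,dQ=0.
$$
Disintegrate $Q=\rho(dh)q_h(d\theta)$, and let $\varphi$ run through a countable set that is dense for the norm $\|\varphi\|_\infty+\|\nabla\varphi\|_\infty$. For almost every $h$ we obtain $\nabla q_h=\beta q_h$ as distributions on all of $\mathbb R^d$, with a finite measure on the right.

Translating $q_h$ by $v$ therefore changes it by at most $|v|\,q_h(|\beta|)$ in total variation norm. The mollifications of $q_h$ thus converge to it in that norm, so $q_h$ is absolutely continuous. Its weak gradient $\beta q_h$ is then an integrable function. ∎

### 3.3 The characterization for arbitrary likelihoods

We can now state the converse to conjugacy. Since $s\mapsto P_s$ need not be injective, it is expressed through the image of $\nu$ in the space of laws.

**Theorem 1.** *Let $Q$ be the image of $\nu$ under $s\mapsto P_s$. Assume:*

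1. *each $P_s$ is nondegenerate and has $P_s(|t|)<\infty$;*
2. *$m_1$ is $\sigma$-finite;*
3. *$\int P_s(|t|)\,\nu_x(ds)<\infty$ for $m_1$-almost every $x$.*

*Then the following are equivalent.*

(a) *For every $n\ge1$ there are a real $a_n\ne0$ and a vector $b_n$ such that $\bar w_n=a_nt_n+b_n$ holds $m_n$-almost everywhere.*

(b) *There are $\xi\in\mathbb R^d$, $\lambda>-1$ and a $\sigma$-finite measure $\rho$ on $\mathcal H$ such that $\mu_h$ is almost regular for $\rho$-almost every $h$, and*
$$
Q=\int\rho(dh)\int_{\Theta_h}\delta_{P_{h,\theta}}\;e^{\langle\xi,\theta\rangle-\lambda\kappa_h(\theta)}\,d\theta. \tag{5}
$$

*When* (b) *holds, for every $n\ge1$ and $m_n$-almost everywhere,*
$$
(\lambda+n)\,\bar w_n=\xi+t_n. \tag{6}
$$

*Proof.* By conditions 2 and 3, there is a bounded function $f$, zero at $0$ and positive elsewhere, such that $f(x)\big(1+|t(x)|+\int P_s(|t|)\nu_x(ds)\big)$ is $m_1$-integrable. Equivalently,
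$$
\int\big[P(f)+P(f|t|)+P(f)P(|t|)\big]\,Q(dP)<\infty. \tag{7}
$$
Scale $f$ so that $f(x_1)P^{\otimes\infty}(d\mathbf x)Q(dP)$ is a probability measure, and write $\mathbb E_f$ for its expectation. By (7), $w=w(P)$ and every $t(x_i)$ are integrable. The factor $f(x_1)$ does not affect conditioning on $x_1,\dots,x_n$, so
$$
\mathbb E_f[w\mid x_1,\dots,x_n]=\mathbb E_f[t(x_{n+1})\mid x_1,\dots,x_n]=\bar w_n.
$$
In particular $\bar w_n$ is well defined almost everywhere on $\{x_1\ne0\}$, and by symmetry on $\{\mathbf x\ne\mathbf 0\}$.

*(a) implies (b).* We first identify the coefficients. The tower property gives $\bar w_n=a_{n+1}(t_n+\bar w_n)+b_{n+1}$, that is,
$$
(a_{n+1}^{-1}-1)\,\bar w_n=t_n+b_{n+1}/a_{n+1}. \tag{8}
$$
For $n\ge2$, nondegeneracy ensures that $t_n$ is not almost surely constant. Comparing (8) with (a) then gives $a_{n+1}^{-1}=a_n^{-1}+1$ and $b_{n+1}/a_{n+1}=b_n/a_n$. Put
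$$
\lambda=a_2^{-1}-2,\qquad \xi=b_2/a_2.
$$
Then (6) holds almost surely for $n\ge2$. For $n=1$ it is exactly (8).

Next we derive (3). Multiply (6) by $\prod_{i=2}^nf_i(x_i)$, with bounded $f_i$, and apply $\mathbb E_f$. Writing $f_1=f$, we get
$$
\int\Big[\sum_{i=1}^nP(tf_i)\prod_{j\ne i}P(f_j)+\big(\xi-(\lambda+n)w\big)\prod_{j=1}^nP(f_j)\Big]dQ=0.
$$
Nondegeneracy gives $P(f)>0$. The last identity is therefore (3) for the arbitrary monomial $F=\prod_{i=2}^nP(f_i)$, the finite measure $Q^f=P(f)Q$, and
$$
\beta=\xi-(\lambda+1)w+\frac{P(tf)}{P(f)}.
$$
The integrability hypotheses of Lemma 2 follow from (7). Hence $Q^f=\rho'(dh)q_h(\theta)d\theta$ as in that lemma.

Fix an $h$ for which its conclusions hold. The convex set $\Theta_h$ carries a density, so it has nonempty interior, and its boundary is Lebesgue null. On the interior, $\beta=\nabla\log p_h$, where
$$
p_h(\theta)=\mu_h\big(fe^{\langle\theta,t\rangle}\big)\,e^{\langle\xi,\theta\rangle-(\lambda+1)\kappa_h(\theta)}
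=P_{h,\theta}(f)\,e^{\langle\xi,\theta\rangle-\lambda\kappa_h(\theta)}
$$
is smooth and positive. So $q_h/p_h$ has zero weak gradient on a connected open set. It follows that $q_h=c(h)p_h\mathbf 1_{\Theta_h}$ almost everywhere, with $c(h)=1/\int_{\Theta_h}p_h\in(0,\infty)$. Dividing $Q^f$ by $P(f)$ gives (5) with $\rho=c\rho'$.

It remains to examine the boundary. On almost every line in a coordinate direction, a function in $W^{1,1}(\mathbb R^d)$ agrees almost everywhere with an absolutely continuous function that is integrable and has an integrable derivative [20]. Thus, on almost every such line meeting the interior of $\Theta_h$, the function $p_h$ tends to zero at both ends of the section, whether those ends are finite or infinite.

If $\lambda\le-1$, then $\log p_h$ is convex and finite on the section, so it cannot tend to $-\infty$ at both ends. Hence $\lambda>-1$. If a finite endpoint $\theta_*$ belonged to $\Theta_h$, dominated convergence would give $p_h\to p_h(\theta_*)>0$. Hence the section is open, and $\mu_h$ is almost regular.

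*(b) implies (6), and hence (a).* This direction is the classical integration by parts [2, 3]. Put
$$
U_{h,\mathbf x}(\theta)=e^{\langle\xi+t_n(\mathbf x),\theta\rangle-(\lambda+n)\kappa_h(\theta)}.
$$
For bounded measurable $\psi$ on $\mathcal X^n$, (7) justifies Fubini's theorem in
$$
\mathbb E_f\big[\psi\cdot(\xi+t_n-(\lambda+n)w)\big]
=\int\rho(dh)\int f(x_1)\psi(\mathbf x)\,\mu_h^{\otimes n}(d\mathbf x)\int_{\Theta_h}\nabla U_{h,\mathbf x}\,d\theta.
$$
It also shows that $U_{h,\mathbf x}$ and its gradient are integrable for almost every $(h,\mathbf x)$ with $x_1\ne0$.

On almost every coordinate line, this integrability forces $U_{h,\mathbf x}\to0$ at an infinite end of the section. At a finite end, $U_{h,\mathbf x}\to0$ because $\kappa_h\to\infty$ and $\lambda+n>0$. Each component of the inner integral is therefore zero. This proves (6) on $\{x_1\ne0\}$, and symmetry gives the rest. ∎

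Conditions 2 and 3 say only that a posterior and a predictive mean exist once an atom has been displayed. Both hold for a proper prior with $\mathbb E|t(x_1)|<\infty$. Theorem 1 therefore describes every integrable exchangeable sequence in $\mathbb R^d$ that has a nondegenerate directing measure and predictive means of the form (a). Exponential moments are part of the conclusion. So is almost regularity, whose role within a given exponential family was studied in [21, 22].

Finitely many sample sizes would not suffice. For Bernoulli scores, any prior sharing its first $k+1$ moments with a beta distribution satisfies (a) for $n\le k$.

## 4 Explicit formulae for the posterior

We return to the whole process. After reviewing the available posterior theorems, we compute the posterior in general and obtain the conjugacy criterion. We then combine this with Theorem 1 to classify the linear models.

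### 4.1 Known results and their assumptions

Theorem 2 of [6] displays a conditional Laplace transform consisting of an exponential factor alone, with a normalized jump density. Read literally, it assigns conditional probability at least $e^{-A_0(I)}$ to the absence of jumps in a bounded interval $I$, even after an atom has been observed there. Formula (10) below supplies the necessary correction. The scores update the fixed atoms, while the remaining Lévy measure is updated as though every score were zero.

This structure is established in [7, Theorem 3.1] for discrete scores, and in [8] for general scores. In the homogeneous case both require $\int(1-P_s\{0\})\,\nu(ds)<\infty$. If $P_s\{0\}=0$, this forces $\nu$ to be finite.

McCullagh and Han [9] condition on regions of finite data intensity, and note in their Section 7 that the argument extends to $\sigma$-finite regions. The part of Theorem 2 concerning $\{M<\infty\}$ is that argument. What we add is the treatment of $\{M=\infty\}$, with conditioning on all of $\mathcal G$. It draws on the theory of dense countable random sets, in particular Kendall's zero–one law [23] and Tsirelson's description of such sets as unordered infinite samples [24].

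### 4.2 The posterior and the conjugacy criterion

**Theorem 2.** *Let $\Lambda$ be any $\sigma$-finite intensity and $P_s$ any likelihood, factorized as in (2). Given $\mathcal G$, the process $\Pi$ has the law of*
$$
\Pi'+\sum_{y_j=(z_j,\mathbf x_j)\in\mathbf Y:\ M(y_j)<\infty}\delta_{(z_j,S_j)}.
$$
*Here $\Pi'$ and the $S_j$ are independent, $S_j$ has law $J_{y_j}/M(y_j)$, and $\Pi'$ is Poisson with intensity*
$$
P_s^{\otimes n}\{\mathbf x:\ \mathbf x=\mathbf 0\ \text{ or }\ M(z,\mathbf x)=\infty\}\;\Lambda(dz,ds). \tag{9}
$$
*The same conditional law holds given the counts of $\mathbf Y$.*

*Proof.* By moving a positive function of $y$ between $\pi$ and $J$, we may assume that $\pi$ is finite. Split $N=N_\varnothing+N_0+N_\infty$ into its independent restrictions to $\{\mathbf x=\mathbf 0\}$, $\{M<\infty\}$ and $\{M=\infty\}$. Put $V_0=o(N_0)$. We show that every event in $\mathcal G$ agrees almost surely with an event in $\sigma(V_0)$.

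*Step 1: identically distributed layers.* Write $J=\sum_{l\ge1}J^{(l)}$, with finite masses $c_l(y)=J^{(l)}_y(S)$. Let $C_l=c_1+\dots+c_l$ and $C_0=0$. On $\{M=\infty\}$ define, for $k\ge1$,
$$
K_{k,y}=\sum_{l:\ c_l(y)>0}\frac{\mathrm{Leb}\big([C_{l-1}(y),C_l(y))\cap[k-1,k)\big)}{c_l(y)}\,J^{(l)}_y.
$$
Since $C_l(y)\uparrow\infty$, each $K_k$ is a probability kernel and $\sum_kK_k=J$.

The assertion depends only on the law of $N$. We may therefore take $N_\infty=\sum_{k\ge1}N_k$, where the $N_k$ are independent Poisson processes with intensities $\mathbf 1\{M(y)=\infty\}\pi(dy)K_{k,y}(ds)$. Their images $V_k=o(N_k)$ are independent and identically distributed finite Poisson processes. They are independent of $V_0$, and $\mathbf Y=\sum_{k\ge0}V_k$.

*Step 2: a zero–one law.* Work on the standard Borel space of sequences $(N_\varnothing,N_0,N_1,\dots)$. Discard a Borel null set so that $N$ lies in its configuration space, each $V_k$ with $k\ge1$ is finite, and $V_0$ is finite on each set $\{M\le l\}$. Then $V=(V_0,V_1,\dots)$ is a Borel map into a standard Borel product space.

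Let $G=\{N\in B\}\in\mathcal G$, and let $C$ be the set of sequences $(v_0,v_1,\dots)$ whose sum belongs to $o(B)$. By the definition of $\mathcal G$, we have $G=V^{-1}(C)$. The sets $V(G)\subset C$ and $V(G^c)\subset C^c$ are analytic, hence universally measurable [13]. Their union has full measure. So $C$ is measurable for the completed law of $V$.

The set $C$ is invariant under finite permutations of $v_1,v_2,\dots$. By Fubini's theorem and the Hewitt–Savage zero–one law [25], its section at $v_0$ has probability $0$ or $1$ for almost every $v_0$. Hence $G$ agrees almost surely with an event in $\sigma(V_0)$.

*Step 3: conditioning.* The process $V_0$ is the restriction of $\mathbf Y$ to $\{M<\infty\}$, so it is measurable with respect to the counts of $\mathbf Y$. Conditioning on $\mathcal G$, on those counts, or on $V_0$ therefore gives the same result.

By (2) and the marking theorem, $N_0$ is distributed as the process obtained by marking each point $y$ of $V_0$ independently with law $J_y/M(y)$. The process $N_\varnothing+N_\infty$ is independent of $N_0$. Its projection to $Z\times S$ is Poisson with intensity (9). ∎

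A displayed point with $M=\infty$ does come from an atom of $\Pi$, yet it contributes no fixed atom to the posterior. There is no contradiction, because the proof shows that the unordered collection of these points supports only trivial events. This is an instance of the improper conditional distributions studied by Blackwell and Dubins [26].

We now specialize to the setting of [6]. Let $T:S\to\mathbb R^l$ and $\eta:Z\to\mathbb R^l$ be measurable, and suppose that
$$
\Lambda(dz,ds)=e^{\langle\eta(z),T(s)\rangle}\nu_0(ds)A_0(dz),\qquad P_s(dx)=e^{\langle u(x),T(s)\rangle}\gamma(dx),
$$
where $\nu_0\ne0$, $A_0$ and $\gamma$ are $\sigma$-finite. Define
$$
A(\eta)=\log\nu_0(e^{\langle\eta,T\rangle}),\qquad \Xi=\{A<\infty\},\qquad \tau(\eta,\mathbf x)=\eta+\sum_iu(x_i).
$$
For $\eta\in\Xi$ write $p(ds\mid\eta)=e^{\langle\eta,T(s)\rangle-A(\eta)}\nu_0(ds)$. The normalizing factor used in [6] can be absorbed into $A_0$.

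Every parametrically conjugate likelihood has the stated form for $\nu_0$-almost every $s$. To see this, write Bayes's rule for one prior $p(\cdot\mid\eta)$, and let $u(x)$ be the posterior parameter minus $\eta$.

**Corollary 1.** *Fix $n$. Exactly one of the following holds.*

(i) *$\tau(\eta(z),\mathbf x)\in\Xi$ for $A_0\otimes\gamma^{\otimes n}$-almost every $(z,\mathbf x)$ with $\mathbf x\ne\mathbf 0$. The pair is then conjugate: for every measurable $\varphi\ge0$,*
$$
\begin{aligned}
\mathbb E[e^{-\Pi(\varphi)}\mid\mathcal G]={}&\exp\Big\{-\gamma\{0\}^n\iint(1-e^{-\varphi(z,s)})\,e^{\langle\tau(\eta(z),\mathbf 0),T(s)\rangle}\nu_0(ds)A_0(dz)\Big\}\\
&\times\prod_{(z_j,\mathbf x_j)\in\mathbf Y}\int e^{-\varphi(z_j,s)}\,p\big(ds\mid\tau(\eta(z_j),\mathbf x_j)\big).
\end{aligned}\tag{10}
$$

(ii) *Almost surely, infinitely many displayed points have $\tau(\eta(z_j),\mathbf x_j)\notin\Xi$. If $A_0$ is diffuse, the posterior has no fixed atom at any of their locations. If $\tau\notin\Xi$ almost everywhere on $\mathcal Y$, the posterior equals the prior.*

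*Proof.* In (2), take $\pi=A_0\otimes\gamma^{\otimes n}$ and $J_{(z,\mathbf x)}=e^{\langle\tau(\eta(z),\mathbf x),T\rangle}\nu_0$. Then $M<\infty$ exactly when $\tau\in\Xi$.

If $\pi\{M=\infty\}=0$, then (9) equals $P_s\{0\}^n\Lambda$, and Theorem 2 gives (10). Otherwise the data intensity $M\pi$ gives $\{M=\infty\}$ infinite mass. For diffuse $A_0$, the locations are distinct and $\Pi'$ has no fixed location. Finally, if $M=\infty$ almost everywhere, then (9) equals $\Lambda$. ∎

The hypothesis $\eta(z)\in\Xi$ of [6] implies (i), because $\int e^{A(\tau(\eta,\mathbf x))}\gamma^{\otimes n}(d\mathbf x)=e^{A(\eta)}$. None of the other hypotheses of [6] is needed. Condition (i) asks only that the *updated* parameter be proper, so it admits infinitely many atoms together with a continuous likelihood.

### 4.3 Statement and analysis of the classification theorem

Take $S=(0,\infty)$, $\mathcal X=[0,\infty)$ and $t(x)=x$. Let $\Lambda=A_0\otimes\nu$, where $A_0\ne0$ is finite and diffuse, and $\nu\ne0$ satisfies the Lévy condition $\int(1\wedge s)\,\nu(ds)<\infty$. Put $W=\sum_js_j\delta_{z_j}$. We assume of the likelihood only that $P_s$ has mean $s$ and is not a point mass. Thus $\mathbb E[Y_i\mid W]=W$, and all these random measures are almost surely finite.

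**Theorem 3.** *The following are equivalent.*

(a) *For each $n\ge1$ there are a constant $a_n$ and a deterministic finite measure $B_n$ with*
$$
\mathbb E[W\mid Y_1,\dots,Y_n]=a_n\sum_iY_i+B_n.
$$

(b) *There are $c>0$, $\lambda>-1$ and a nondegenerate measure $\mu$ on $[0,\infty)$, with nonempty open natural domain $\Theta=(-\infty,\theta_*)$, such that $\nu$ is the image of $c\,e^{-\lambda\kappa(\theta)}d\theta$ under $\kappa'$, and $P_{\kappa'(\theta)}=P_{\mu,\theta}$ for almost every $\theta$.*

*In that case, with $\mu$ scaled so that $\mu\{0\}\in\{0,1\}$,*
$$
\mathbb E[W\mid Y_1,\dots,Y_n]=\frac{c\,\mu\{0\}A_0+\sum_iY_i}{\lambda+n}. \tag{11}
$$
*A pair $(\mu,\lambda)$ as in* (b) *satisfies the Lévy condition if and only if, for some $\theta_0\in\Theta$,*
$$
\int_{\theta_0}^{\theta_*}e^{-\lambda\kappa}\,d\theta<\infty\qquad\text{and}\qquad\big(\mu\{0\}>0\ \text{ or }\ \lambda<0\big). \tag{12}
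$$

*Proof.* We begin with (12). The function $\kappa$ increases from $\log\mu\{0\}$ to $\infty$, and $\kappa'$ is positive and increasing. The Lévy condition is therefore equivalent to finiteness of both the integral in (12) and
$$
\int_{-\infty}^{\theta_0}\kappa'e^{-\lambda\kappa}\,d\theta=\int_{\log\mu\{0\}}^{\kappa(\theta_0)}e^{-\lambda y}\,dy.
$$
The latter is finite exactly when $\mu\{0\}>0$ or $\lambda<0$.

Next, Jensen's inequality gives $\int(1\wedge x)\,m_1(dx)\le\int(1\wedge s)\,\nu(ds)<\infty$. So every $m_n$ is $\sigma$-finite. Theorem 2 applies with $\pi=A_0\otimes m_n$ and $J_{(z,\mathbf x)}=\nu_{\mathbf x}$, and yields
$$
\mathbb E[W\mid Y_1,\dots,Y_n]=r_nA_0+\sum_{(z_j,\mathbf x_j)\in\mathbf Y}\bar w_n(\mathbf x_j)\delta_{z_j},\qquad r_n=\int sP_s\{0\}^n\,\nu(ds). \tag{13}
$$

*(a) implies (b).* Almost surely the $z_j$ are distinct and avoid the atoms of $B_n$. Comparing atoms in (a) and (13) gives $\bar w_n=a_nt_n$ at every displayed point, and hence $m_n$-almost everywhere. Since $\bar w_n>0$, we have $a_n>0$. Since $\bar w_1<\infty$, condition 3 of Theorem 1 holds. That theorem gives (5), with $\xi=b_2/a_2=0$ and open domains $\Theta_h$.

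It remains to show that $\rho$ is concentrated at one point. For almost every $h$, the corresponding component of (5) satisfies the Lévy condition, and hence (12). Let $I_h=\kappa_h'(\Theta_h)$, an open interval.

- If $\lambda\ge0$, then $\mu_h\{0\}>0$. So $\kappa_h$ is bounded below, and $\inf I_h=0$.
- If $\lambda<0$, the integral in (12) forces $\theta_*<\infty$. Since $\kappa_h\to\infty$ there, $\sup I_h=\infty$.

In either case, any two of these intervals overlap.

Now $Q$ is carried by the Borel set $\{P:P=P_{w(P)}\}$, and $\kappa_h'$ is a diffeomorphism onto $I_h$. So for almost every $h$, the law $P_s$ belongs to the family indexed by $h$ for Lebesgue-almost every $s\in I_h$. Distinct families are disjoint by Lemma 1. Only one index $h$ can therefore occur, which proves (b).

*(b) implies (11), and hence (a).* For $m_n$-almost every $\mathbf x$, the posterior density of $\theta$ is proportional to $U=e^{t_n\theta-(\lambda+n)\kappa}$, which is integrable because $m_n$ is $\sigma$-finite. This function is log-concave, so it is unimodal and vanishes at an infinite end of $\Theta$. It vanishes at a finite end because $\kappa\to\infty$ there. Thus $U'$ is integrable with integral zero, which says that $(\lambda+n)\bar w_n=t_n$.

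If $\mu\{0\}=0$, then $r_n=0$. If $\mu\{0\}=1$, then
$$
r_n=c\int_\Theta\kappa'e^{-(\lambda+n)\kappa}\,d\theta=\frac c{\lambda+n}.
$$
Substitution into (13) gives (11). ∎

Point masses have to be excluded, since $P_s=\delta_s$ reveals $W$ exactly under every prior.

For a likelihood with no mass at zero, (12) forces $-1<\lambda<0$. The posterior mean is then $n/(n+\lambda)$ times the sample average, and so strictly exceeds it. Also $\int s\,\nu(ds)=c\int_{\mathbb R}e^{-\lambda y}dy=\infty$. In this setting, no prior with finite expected mass has a linear posterior mean under a continuous likelihood.

## 5 Examples

We recover the familiar processes, exhibit a linear model with continuous scores, and extend the two conjugate pairs of [6] to priors with infinitely many atoms. The last example shows why Theorem 1 needs mixtures.

### 5.1 The beta and gamma processes

For $\mu=\delta_0+\delta_1$ the scores are Bernoulli, and Theorem 3 gives $\nu(ds)=c\,s^{-1}(1-s)^{\lambda-1}ds$ on $(0,1)$ with $\lambda>0$. Taking $c=\lambda$ in (11) recovers (1).

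For $\mu=\sum_k\delta_k/k!$ the scores are Poisson, and $\nu(ds)=c\,s^{-1}e^{-\lambda s}ds$ with $\lambda>0$. Choosing $\xi\in(-1,0)$ in (5) for these two families gives the stable-beta and generalized gamma processes.

### 5.2 The stable process and a gamma likelihood

Let $P_s$ be the gamma law with shape $\alpha$ and mean $s$. Then $\kappa(\theta)=-\alpha\log(-\theta)$ and $s=-\alpha/\theta$. The measures in Theorem 3 are
$$
\nu(ds)\propto s^{-1-\sigma}ds,\qquad \sigma=1+\alpha\lambda.
$$
Condition (12) and $\lambda>-1$ together become $\max(0,1-\alpha)<\sigma<1$. These stable processes are therefore exactly the linear priors for gamma scores.

Each observation displays infinitely many atoms. The posterior weights are independent and inverse gamma, with shape $n\alpha+\sigma$ and scale $\alpha\sum_ix_{ij}$, and
$$
\mathbb E[W\mid Y_1,\dots,Y_n]=\frac{\sum_iY_i}{n-(1-\sigma)/\alpha}.
$$
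By contrast, inverse Gaussian scores of fixed shape admit no linear prior, because their natural domain is not open.

### 5.3 Log-normal and Pareto likelihoods

Let $\nu(ds)=s^{-1-\sigma}e^{-bs}ds$ with $b>0$ and $\sigma<1$. The proper densities considered in [6] have $\sigma<0$. The gamma process has $\sigma=0$.

For Pareto scores with shape $s$ and scale $x_m$, case (i) of Corollary 1 holds for every $n$. The posterior weights are gamma with shape $n-\sigma$ and rate $b+\sum_i\log(x_{ij}/x_m)$.

For log-normal scores with log-mean zero and precision $s$, the updated shape is $n/2-\sigma$ and the updated rate is $b+\frac12\sum_i(\log x_{ij})^2$. Conjugacy holds if and only if $n>2\sigma$. When $\frac12\le\sigma<1$, one observation leaves the prior unchanged, whereas two give a conjugate posterior with a fixed atom at every location.

### 5.4 The Dirichlet process

Let $P$ be a Dirichlet process on $\mathbb R$ whose finite base measure $\alpha$ has a first moment and at least three support points. Take $t(x)=x$, and adjoin an unused symbol for absence. The predictive mean is $(\alpha(t)+t_n)/(\alpha(\mathbb R)+n)$.

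Theorem 1 represents the law of $P$ in the form (5), with $\xi=\alpha(t)$ and $\lambda=\alpha(\mathbb R)$. This is consistent with the quasi-invariance of the gamma process [27]. Here $\rho$ cannot be a point mass, because a single one-parameter family traces only a curve in the simplex of a three-cell partition.

## 6 Conclusion and future work

A parametric conjugate pair lifts to completely random measures exactly when the updated parameter is proper at almost every displayed atom, and Theorem 2 gives the posterior in all remaining cases. Conversely, affine updating at every sample size forces a mixture of conjugate exponential family models. For unbiased nonnegative scores and a linear posterior mean, the mixture reduces to a single family, and (12) lists the possibilities.

Two extensions are not treated here. One is to allow matrix coefficients $a_n$ in Theorem 1, which should impose compatibility conditions on the cumulant functions. The other is a stability theorem, showing that a model with nearly affine predictive means is close to one of the form (5).
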